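# Sets with Barron boundaries under a margin condition: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Fourmann's thesis bounds the risk of ReLU networks that learn a set whose boundary is a Barron-type graph on each of finitely many rectangles, when no data lie within distance $\mu$ of that boundary. We give a short proof of this $O(\log n/n)$ bound. An affine contraction makes each local network correct on a neighbourhood of its rectangle, after which the local networks can simply be added. For every such set we obtain the stated risk bound, using a wider first layer. When the rectangles have sides at least $\mu$, we also obtain the stated architecture and all the stated bounds on size and weights. An example shows that the stated number of non-zero weights is insufficient without some condition on the rectangles.

## 1 Introduction

### 1.1 Motivation

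Suppose that $\Omega\subset\mathbb R^d$ is covered by $M$ rectangles, and that in each of them it is the region on one side of a graph. Suppose that shallow networks with $k$ neurons approximate these graphs within $\gamma k^{-1/2}$, and that the data stay more than $\mu$ away from $\partial\Omega$.

The main result of Fourmann [6, Theorem 4.3] concerns $N>(3\gamma/\mu)^2$ and the architecture
$$\mathcal A=\big(d,\ M(N+2d+2),\ M(4d+2),\ M,\ 1,\ 1\big). \tag{1}$$
It asserts that a network of this shape, with at most $54d^2MN$ non-zero weights of controlled magnitude, classifies the data perfectly. It also asserts that, with probability $1-\delta$, a network fitting $n$ samples has risk at most
$$\frac{\log n}{n}K_1K_2M^2d^2N\log(dMN)+\frac{K_1}{n}\log\frac1\delta, \tag{2}$$
where $K_1,K_2$ are absolute constants.

The difficulty lies at the faces of the rectangles. A face may run deep inside $\Omega$ and carry much of the data, while each local approximation is controlled only on its own rectangle.

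### 1.2 Related Work

The function class goes back to Barron [2]. Petersen and Voigtlaender [10] introduced the method of approximating local graphs and joining them with ReLU cutoffs. Caragea, Petersen and Voigtlaender [4, Theorem 3.7] applied it to Barron boundaries, and García and Petersen [7] added a polynomial margin condition. Both [4] and [7] assume that the distribution is *tube compatible*, which gives thin neighbourhoods of the faces little mass. Lower bounds under margin conditions are proved in [8].

The closest argument is that of [6, Theorem 3.7], which allows mass on the faces. It extends the boundary functions beyond their rectangles, follows the error sets of three successive approximations, and then analyses the overlaps of neighbouring cutoffs.

From these works we keep the local approximation and the idea of placing a cutoff inside a ReLU. The final VC-dimension step is the same as in [6]. Contracting a domain before approximating on it is a classical device in analysis. The shifted grid that we use for thin rectangles is familiar from geometric algorithms [9].

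### 1.3 Our Contribution

We use the margin to move the input. A point near a rectangle can be pushed inside it without changing its label, and one affine map does this for all such points at no cost in neurons. The local classifiers then agree with the true label wherever they overlap. No extension, error sets or overlap analysis is needed. The construction consists of Lemmas 3.1 and 3.2.

Let $\ell>0$ be the shortest side in the cover. We prove the following.

- If also $N\ge(3\gamma/\ell)^2$, every conclusion of [6, Theorems 3.7 and 4.3] holds with its original constants. This condition is automatic when $\ell\ge\mu$, and for any given set it holds for all large $N$.
- For every cover and every $N>(3\gamma/\mu)^2$, the bound (2) holds for a class of the same depth with a wider first layer.
- With no condition on the cover, the bound $54d^2MN$ in those two theorems is false.

### 1.4 Outline

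Section 2 gives the definitions, Section 3 builds the network, and Section 4 derives the risk bound. Appendix A counts and bounds the weights. Appendix B contains the counterexample.

### 1.5 Discussion

We do not prove the printed statement for all covers at the printed threshold for $N$, because Proposition B.1 refutes it. The proof in [6] tacitly uses two further properties of the cover. If these are granted, our proof also needs no condition on $\ell$ (Remark 3.4).

We leave one intermediate question undecided: whether the fully connected architecture (1), with no limit on its non-zero weights, suffices for arbitrarily thin rectangles.

The upper bounds use only two outside results, the standard Theorems 4.1 and 4.2. No result of [6] is used.

### 1.6 Notations

Throughout, $d\ge2$, $C>0$, $\gamma=C\sqrt{d-1}$ and $\sigma(t)=\max(t,0)$. Rectangles are closed and parallel to the axes. Deleting the $i$-th coordinate of a point $x$ or a rectangle $Q$ gives $x^i$ or $Q^i$. Distances are Euclidean unless stated otherwise.

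An architecture lists the widths from input to output. Hidden neurons apply $\sigma$, and the output is affine. The *parameters* are the weights and biases. A smaller network is fitted into an architecture by adding idle neurons, which we do not count. We identify a network with the function it computes. As a classifier, it predicts $x\in\Omega$ exactly when its output is positive.

## 2 Framework: Barron Boundaries and Margins

The following definitions are those of [4, 6]. Approximability by shallow networks is part of the hypothesis.

**Definition 2.1.** Let $X\subset\mathbb R^{d-1}$ be a rectangle with non-empty interior. A function $f:X\to\mathbb R$ belongs to $\mathcal{BA}_C(X)$ if, for every $k\ge1$, there is a network
$$g(y)=c_0+\sum_{\nu=1}^k c_\nu\,\sigma(\langle w_\nu,y\rangle+\beta_\nu)\qquad\text{with}\qquad \sup_X|f-g|\le\gamma k^{-1/2}$$
whose parameters are bounded in magnitude by
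$$\sqrt C\Big(5+\inf_{y_0\in X}\big[\|y_0\|_1+\vartheta(X,y_0)\big]\Big),\qquad \vartheta(X,y_0)=\sup_{\xi\ne0}\frac{\|\xi\|_\infty}{\sup_{y\in X}|\langle\xi,y-y_0\rangle|}.$$

**Definition 2.2.** A non-empty compact set $\Omega$ belongs to $\mathcal{BB}_{C,M}(\mathbb R^d)$ if it is covered by $M$ rectangles with disjoint interiors, and for each such rectangle $Q$ there are an index $i$, a sign $\theta\in\{\pm1\}$ and $f\in\mathcal{BA}_C(Q^i)$ with
$$\Omega\cap Q=\{x\in Q:\theta x_i\le f(x^i)\}. \tag{3}$$

We discard the rectangles that miss $\Omega$ or have a side of length zero. The remaining ones are closed and cover $\Omega$ up to a null set, so they cover its interior. Let $\ell$ be their shortest side, with $\ell=\infty$ if none remains, and put $R=\sup_{x\in\Omega}\|x\|_\infty$.

**Definition 2.3.** A distribution $\mathcal D$ on $\mathbb R^d$ has *margin* $\mu>0$ if $\operatorname{dist}(x,\partial\Omega)>\mu$ almost surely. The *label* of $x$ is $\mathbb 1_\Omega(x)$. The *risk* of a classifier is the probability that it mislabels $x\sim\mathcal D$.

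## 3 Representing the Set by a Neural Network

Fix $\Omega\in\mathcal{BB}_{C,M}(\mathbb R^d)$ and an integer $N\ge1$, and put
$$\varepsilon=\gamma N^{-1/2},\qquad \rho=\frac{\varepsilon}{2\sqrt d},\qquad Q^+=Q+[-\rho,\rho]^d.$$
Call $x$ *safe* if $\operatorname{dist}(x,\partial\Omega)>3\varepsilon$. The closed ball of radius $3\varepsilon$ around a safe point is connected and misses $\partial\Omega$, so all its points have the same label.

**Lemma 3.1 (one rectangle).** *Let $k\ge N$ and $\varepsilon_k=\gamma k^{-1/2}$. Let $Q$ be a rectangle of the cover with sides at least $3\varepsilon_k$. There is a shallow network $s$ with $k+2$ hidden neurons such that, for all safe $x\in Q^+$,*
$$s(x)\ge\varepsilon_k/4\ \text{ if }x\in\Omega,\qquad s(x)<0\ \text{ if }x\notin\Omega .$$

*Proof.* Take $i,\theta,f$ from (3), and take $g$ with $k$ neurons from Definition 2.1. Put $r=\frac54\varepsilon_k$, and form $Q^-$ by shortening $Q$ by $r$ at both ends in direction $i$. Let $T$ map $Q^+$ onto $Q^-$ by an increasing affine function in each coordinate. Define
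$$s(x)=g(z^i)-\theta z_i,\qquad z=Tx.$$
Since $z_i=\sigma(z_i)-\sigma(-z_i)$, this takes $k+2$ neurons.

Let $x\in Q^+$ be safe. The map $T$ moves coordinate $i$ by at most $\rho+r$ and every other coordinate by at most $\rho$. So the two points $z\pm re_i$, which lie in $Q$, are within $\sqrt d\rho+2r\le3\varepsilon$ of $x$. Both therefore have the label of $x$, and (3) gives
$$f(z^i)-\theta z_i\ge r\ \text{ if }x\in\Omega,\qquad f(z^i)-\theta z_i<-r\ \text{ if }x\notin\Omega.$$
Replacing $f$ by $g$ changes these quantities by at most $\varepsilon_k$. ∎

For a rectangle $P_m=\prod_j[a_j,b_j]$, the $\ell^1$-distance to $P_m$ is a shallow network with $2d$ neurons:
$$D_m(x)=\sum_{j=1}^d\big(\sigma(a_j-x_j)+\sigma(x_j-b_j)\big).$$

**Lemma 3.2 (adding the rectangles).** *Let $\eta>0$, and let finitely many rectangles $P_m$ cover the safe points of $\Omega$. Suppose that, whenever $x$ is safe and $D_m(x)<\eta$, we have $s_m(x)\ge\eta$ if $x\in\Omega$ and $s_m(x)\le0$ otherwise. Then*
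$$I=\min\Big(1,\ \frac1\eta\sum_m u_m\Big),\qquad u_m=\sigma\big(\min(s_m,\eta)-D_m\big),$$
*takes values in $[0,1]$ and equals $\mathbb 1_\Omega$ at every safe point.*

*Proof.* All $u_m$ are non-negative. A safe $x\in\Omega$ lies in some $P_m$, and then $u_m(x)=\eta$. For a safe $x\notin\Omega$ and any $m$, either $D_m(x)\ge\eta$ or $s_m(x)\le0$, so $u_m(x)=0$. ∎

When the $s_m$ are shallow networks, $I$ is a network with four hidden layers, because
$$u_m=\sigma\big(\eta-\sigma(\eta-s_m)-\sigma(D_m)\big),\qquad I=1-\eta^{-1}\sigma\Big(\eta-\sum_m u_m\Big). \tag{4}$$
Each rectangle contributes the neurons of $s_m$ and $D_m$ to the first layer, two neurons to the second, and one to the third.

To treat arbitrary covers, put $k_m=N\lceil36dM^2/m^2\rceil$ for $1\le m\le M$. Let $\mathcal N'$ be the class of networks with architecture
$$\Big(d,\ \sum_{m=1}^M(k_m+2d+2),\ 2M,\ M,\ 1,\ 1\Big)$$
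in which the $m$-th block of the first layer feeds only the $m$-th pair of the second. This class depends only on $d,M,N$. Since $\sum m^{-2}<5/3$, its first layer has at most $64dM^2N$ neurons. It therefore has $O(d^2M^2N)$ parameters.

**Theorem 3.3.** *Let $\Omega\in\mathcal{BB}_{C,M}(\mathbb R^d)$ and $N\ge1$. There is a network $I_N:\mathbb R^d\to[0,1]$ with*
$$\operatorname{dist}(x,\partial\Omega)>3\gamma N^{-1/2}\ \Longrightarrow\ I_N(x)=\mathbb 1_\Omega(x),$$
*which can be chosen as follows.*

(i) *If $N\ge(3\gamma/\ell)^2$, it has architecture $\mathcal A$, at most $7M(N+d)$ neurons, and at most $8d^2MN$ non-zero parameters, all bounded in magnitude by*
$$W=d(4+R)(1+C)+\sqrt N\,(C^{-1}+C^{-1/2}).$$

(ii) *With no condition on $\ell$, it belongs to $\mathcal N'$.*

*Proof.* (i) All sides are at least $3\varepsilon$, so Lemma 3.1 with $k=N$ gives a network $s_m$ for each rectangle $Q_m$. Take $P_m=Q_m\cap[-R,R]^d$ and $\eta=W^{-2}$. From $W\ge4d$ and $W\ge1/\varepsilon$ we get $\eta\le\min(\rho,\varepsilon/4)$. In particular $D_m(x)<\eta$ implies $x\in Q_m^+$, and Lemma 3.2 applies. By (4), the network fits into $\mathcal A$. Its size and parameters are checked in Appendix A.

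(ii) We keep only the rectangles that meet a suitable grid. Let $\ell_m$ be the shortest side of $Q_m$, and let $G$ be a uniformly random translate of $\rho\mathbb Z^d$. Then $Q_m$ meets $G$ with probability at most $\ell_m/\rho$. Taking expectations shows that some translate satisfies
$$\sum_{Q_m\cap G\ne\emptyset}\frac1{\ell_m}\le\frac M\rho .$$
Number the rectangles meeting this translate by increasing $\ell_m$. Then $m/\ell_m\le M/\rho$, so
$$\ell_m\ge m\rho/M\ge3\gamma k_m^{-1/2},$$
and Lemma 3.1 gives $s_m$ with $k=k_m$.

Take $P_m=Q_m+[-\rho/2,\rho/2]^d$ and $\eta=\min(\rho/2,\varepsilon_{k_1}/4)$. The grid point nearest to a safe $x\in\Omega$ lies in the interior of $\Omega$, hence in a retained $Q_m$. Thus $x\in P_m$. Again $D_m(x)<\eta$ implies $x\in Q_m^+$, and Lemma 3.2 applies. ∎

**Remark 3.4.** The proof in [6] uses two properties that do not follow from Definition 2.2:

- (a) in its Step 4, that $x\in Q$ and $|f(x^i)-\theta x_i|\le2\varepsilon$ imply $\operatorname{dist}(x,\partial\Omega)\le2\varepsilon$;
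- (b) in its Appendix B, that some $y_0\in Q^i$ has $\|y_0\|_1\le(d-1)R$ and $\vartheta(Q^i,y_0)\le1/\varepsilon$.

If both hold on every rectangle, part (i) needs no condition on $\ell$. In Lemma 3.1, take $k=N$ and $Q^-=Q$. Then $z$ is within $\varepsilon/2$ of $x$, so it has the label of $x$ and (a) gives $|f(z^i)-\theta z_i|>2\varepsilon$. The conclusion of the lemma follows. Property (b) replaces the only other use of $\ell$, which is in Appendix A.

## 4 Estimation Bounds

We quote two standard results.

**Theorem 4.1** ([3]; see also [11, Theorem 6.8]). *There is an absolute constant $K_1$ with the following property. Let a class of binary classifiers, satisfying the usual measurability conditions, have VC-dimension at most $V$, where $V\ge1$. Let $n\ge2$ and $0<\delta<1$. With probability at least $1-\delta$ over $n$ independent labelled samples, every member that makes no error on the sample has risk at most $K_1(V\log n+\log(1/\delta))/n$.*

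**Theorem 4.2** ([1]). *The classifiers given by ReLU networks on a fixed feedforward graph with $L$ layers and $p\ge2$ parameters have VC-dimension $O(Lp\log p)$, with an absolute implied constant.*

**Theorem 4.3.** *There are absolute constants $K_1,K_2$ for which the following holds. Let $\Omega\in\mathcal{BB}_{C,M}(\mathbb R^d)$, let $\mathcal D$ have margin $\mu$, and let $N>(3\gamma/\mu)^2$. Let $\mathcal N$ be either*

(i) *the class of all networks with architecture $\mathcal A$, provided that $N\ge(3\gamma/\ell)^2$; or*

(ii) *the class $\mathcal N'$, with no condition on the cover.*

*Then $\mathcal N$ contains a network $\Phi^*$ of risk zero with parameters bounded by $W$. In case (i), $\Phi^*$ has at most $7M(N+d)$ neurons and $8d^2MN$ non-zero parameters.*

*Moreover, let $n\ge2$ and $0<\delta<1$. With probability at least $1-\delta$ over $S\sim\mathcal D^n$, some network in $\mathcal N$ makes no error on $S$, and every such network has risk at most (2).*

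*Proof.* Since $3\varepsilon<\mu$, almost every point is safe. By Theorem 3.3, $\Phi^*=I_N-\frac12$ has risk zero, and so almost surely it makes no error on $S$.

In case (i), $\Phi^*$ inherits the bounds for $I_N$, as only the output bias changes, from $1$ to $\frac12$. In case (ii), multiply all weights by a small $\lambda>0$ and the biases of layer $j$ by $\lambda^j$. This multiplies the output by $\lambda^5$, so it keeps the classifier and makes all parameters smaller than $W$.

Both classes have five layers and $O(d^2M^2N)$ parameters. For $\mathcal A$ this follows from $N+2d+2\le4dN$ and $4d+2\le5d$. Theorem 4.2 bounds the VC-dimension by $K_2M^2d^2N\log(dMN)$, and Theorem 4.1 gives (2). ∎

The statement in [6] asks only for one network that fits the sample and satisfies (2). The network $\Phi^*$ provides this also for $n=1$.

## References

[1] P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20(63):1–17, 2019.

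[2] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39(3):930–945, 1993.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

[4] A. Caragea, P. Petersen and F. Voigtlaender. Neural network approximation and estimation of classifiers with classification boundary in a Barron class. *Annals of Applied Probability*, 33(4):3039–3079, 2023.

[5] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[6] S. Fourmann. *Estimation of sets with Barron boundaries under margin conditions*. Master's thesis, University of Vienna, 2023.

[7] J. García and P. Petersen. High-dimensional classification problems with Barron regular boundaries under margin conditions. arXiv:2412.07312, 2024.

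[8] J. García and P. Petersen. Minimax learning rates for estimating binary classifiers under margin conditions. arXiv:2505.10628, 2025.

[9] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136, 1985.

[10] P. Petersen and F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks*, 108:296–330, 2018.

[11] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

## A Size and weights of the network in Theorem 3.3(i)

**Size.** Including inputs, (4) uses at most $d+M(N+2d+5)+2\le7M(N+d)$ neurons. The first layer has at most $4dMN$ of them. Each has at most $d$ non-zero incoming parameters and one outgoing weight. There are at most $5M+3$ other non-zero parameters, so the total is at most $4d(d+1)MN+5M+3\le8d^2MN$.

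**Magnitude.** Fix a rectangle $Q$ and a point $q\in Q\cap\Omega$, so that $\|q\|_1\le dR$. From $q^i$ one can move a distance $\ell/2$ along any axis, in at least one direction, without leaving $Q^i$. Hence $\vartheta(Q^i,q^i)\le2/\ell\le1/\varepsilon\le\sqrt N/C$. The parameters of $g$ are therefore bounded by
$$\sqrt C\,(5+dR+\sqrt N/C)\le W.$$

Write $(Tx)_j=\lambda_jx_j+\tau_j$, where $0<\lambda_j\le1$. From $\tau_j=(Tq-q)_j+(1-\lambda_j)q_j$ and $\varepsilon\le C\sqrt d$ we get
$$1+\|\tau\|_1\le1+d\rho+r+dR\le1+2dC+dR\le W.$$
Composing $g$ with $T$ thus leaves its weights bounded by $W$ and its biases by $W^2$. The endpoints of $P_m$ are bounded by $R$. The parameters of (4) consequently obey the first two rows of this table.

| Layer | 1 | 2 | 3 | 4 | output |
|---|---|---|---|---|---|
| bound on weights | $W$ | $W$ | $1$ | $1$ | $W^2$ |
| bound on biases | $W^2$ | $W^2$ | $W^{-2}$ | $W^{-2}$ | $1$ |
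| factor on weights | $W^{-1}$ | $1$ | $W$ | $W$ | $W^{-1}$ |
| factor on biases | $W^{-1}$ | $W^{-1}$ | $1$ | $W$ | $1$ |

Now apply the factors in the last two rows. By positive homogeneity of $\sigma$, this multiplies the outputs of the hidden layers by $W^{-1},W^{-1},1,W$ and leaves $I_N$ unchanged. Every parameter is then at most $W$ in magnitude. ∎

## B Thin rectangles: a counterexample

**Proposition B.1.** *Let $d=2$, $N\ge1$, $C=\sqrt N$ and $\mu=4$, so that $N>(3\gamma/\mu)^2$. For every sufficiently large $M$ divisible by $20$, there are $\Omega\in\mathcal{BB}_{C,M}(\mathbb R^2)$ and a distribution with margin $\mu$ such that every network with architecture $\mathcal A$ and at most $54d^2MN$ non-zero weights has risk at least $200/(M^2N)$.*

*Proof.* Put $h=10/M$ and $K=M^2N/200$. Given signs $\xi_1,\dots,\xi_K\in\{\pm1\}$, set $\xi_0=0$ and define
$$f(y)=h\sum_{j=1}^K(\xi_j-\xi_{j-1})\big[\sigma(10^{-j}y-1)-\sigma(10^{-j}y-2)\big].$$
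Then $|f|\le h$, and $f=h\xi_j$ on $[2\cdot10^j,10^{j+1}]$. Let
$$\Omega_\xi=\big\{(y,t)\in[0,10^{K+1}]\times[-5,5]:\operatorname{dist}(t,2h\mathbb Z)\le f(y)\big\}.$$

Cut the ambient rectangle into $M$ horizontal strips of height $h$. On each strip, $\operatorname{dist}(t,2h\mathbb Z)=\theta(t-c)$ for some sign $\theta$ and some $|c|\le5$. So (3) holds there with the function $f+\theta c$.

This function belongs to $\mathcal{BA}_C$. For $k\ge2K$, it is itself a network with at most $k$ neurons. For $k<2K$, the constant $\theta c$ approximates it within $h=\gamma(2K)^{-1/2}\le\gamma k^{-1/2}$. In both cases the parameters are at most $5\le5\sqrt C$ in magnitude. Hence $\Omega_\xi\in\mathcal{BB}_{C,M}(\mathbb R^2)$.

The open disc of radius $5$ around $p_j=(3\cdot10^j,0)$ lies inside $\Omega_\xi$ if $\xi_j=1$, and outside it if $\xi_j=-1$. The uniform distribution on $p_1,\dots,p_K$ therefore has margin $4$ for every $\xi$, and all $2^K$ labellings of these points occur.

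The networks in question produce fewer labellings. There are $\exp(O(MN\log(MN)))$ choices for the positions of their non-zero weights. Each choice gives a graph with $O(MN)$ parameters, whose VC-dimension $V$ is $O(MN\log(MN))$ by Theorem 4.2. By Sauer's lemma [11, Lemma 6.10], each graph produces at most $(K+1)^V$ labellings. The total is
$$\exp\big(O(MN\log^2(MN))\big),$$
which is less than $2^K$ for large $M$. For a labelling $\xi$ that is missed, every such network has risk at least $1/K$. ∎

For this set, no such network satisfies (2) once $n$ is large, and none agrees with $\mathbb 1_\Omega$ at all safe points. This refutes the bound on non-zero weights in both [6, Theorem 3.7] and [6, Theorem 4.3].

**Remark B.2.** The sets $\Omega_\xi$ shatter $K$ points. By [5, Theorem 14.1], for $n\ge K$ every learning rule has worst-case expected risk at least $(K-1)(1-1/n)/(2en)$ over these sets and the distributions on these points. So for $d=2$ and arbitrary covers, the order $M^2N/n$ in (2) is optimal up to logarithmic factors.
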